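# Causal Discovery with Generalized Linear Models from a Single Invalid Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing instrumental-variable methods for causal discovery ask for at least as many instruments as primary variables, and usually for a valid instrument for each. This article shows that for binary and count outcomes one instrument is enough, whatever the size of the graph, and that it may act directly on every variable. In any system of logistic and Poisson equations, a single continuous instrument with generic coefficients, of one sign on the Poisson nodes, identifies the graph and all mechanisms. The mechanisms are arbitrary, the confounders have any joint law with finite exponential moments, and no faithfulness condition is used. For logistic systems, neither the continuity nor the tail condition can be dropped. With unrestricted tails, three continuous instruments identify the coefficients up to scale, and two do not. For counts with a log link, even a binary instrument suffices. Saturating mechanisms are then recovered in closed form at the parametric rate, with no parametric model for the confounders or the counts. For log-linear Poisson mechanisms, a peeling algorithm attains this rate for generic confounders when the instrument enters every root equation, and that condition is necessary.

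## 1 Introduction

Disease indicators, symptoms and sequencing counts are discrete, and their causal relationships are usually confounded by unmeasured factors. Instrumental variables are the standard remedy. A valid instrument, however, must act on one primary variable and on no other. In genetics, pleiotropy makes even one such instrument hard to find, while a network of $p$ variables appears to call for $p$ of them.

Wang et al. (2023) extended the peeling approach of Li et al. (2023) to generalized linear models with confounders. They require a valid instrument for every node, together with local faithfulness. They also observed that a nonlinear link can replace the majority rule needed in the Gaussian case (Chen et al., 2024). Later work has kept the number of instruments at $p$ or more. Zou et al. (2025) rely on valid instruments in partially linear models. Zou et al. (2026) replace validity by heteroscedasticity, under a rank condition that needs at least $p$ instruments. Zhang and Li (2026) treat confounded counts generated by a latent linear model, with an intervention on every node. A fixed number of environments is known to suffice for linear models with confounders (Rothenhäusler et al., 2015) and for smooth invertible models without them (Montagna, 2025), but neither result covers discrete outcomes. The instrument-free theory of Poisson graphs (Park and Park, 2019) excludes confounders. For binary equations without exclusion restrictions, identification has mainly been studied with a known order and restricted error laws; see Han and Lee (2019).

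This article starts from the observation of Wang et al. (2023) and asks how much a nonlinear link can replace. It turns out to replace the exclusion restriction altogether, and all but one of the instruments. The contributions are as follows.

1. One continuous instrument identifies the graph and arbitrary mechanisms in mixed logistic and Poisson systems, for every light-tailed confounder law (Theorem 1). With Gaussian confounders, all parameters of the linear specification are estimable at rate $n^{-1/2}$ (Theorem 5).

2. For logistic systems with an unrestricted confounder law, exactly three continuous instruments are needed, for every $p\ge3$. Finitely valued instruments do not suffice, even when valid (Theorem 2).

3. For counts with saturating mechanisms, one binary instrument gives a closed-form, asymptotically normal estimator. It requires no search over causal orders (Theorem 3).

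4. For log-linear Poisson mechanisms, one binary instrument generically suffices if and only if it enters every root equation (Theorem 4).

Section 2 gives the model and its identifiability. Section 3 develops two algorithms for a binary instrument, and Section 4 gives the statistical theory. Section 5 discusses limitations. Examples and proofs are in the Appendix.

## 2 Generalized Structural Equation Models

### 2.1 Graphs, Confounders, and Instruments

Let $Y=(Y_1,\dots,Y_p)$ be the primary variables, $X\in\mathbb R^q$ the instruments, and $h\in\mathbb R^p$ the confounders, with unknown joint law $G$. Throughout, $h$ is independent of $X$. The model is

$$
\mathbb P(Y=y\mid X=x,h)=\prod_{j=1}^pK_j\big(y_j\mid f_j(y)+W_j^\top x+h_j\big).\tag{1}
$$

Here $K_j(\cdot\mid\eta)$ is either Binomial$(N_j,\sigma(\eta))$, with $\sigma(\eta)=e^\eta/(1+e^\eta)$, or Poisson$(e^\eta)$. The type of each node is known.

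The mechanism $f_j$ is an arbitrary real function, and $\mathrm{pa}(j)$ is the set of coordinates on which it depends. The resulting graph is acyclic, and a root is a node without parents. Constants are absorbed into $h$, so we normalize $f(0)=0$, where $f=(f_1,\dots,f_p)$. The specification of Wang et al. (2023) is the *linear* one, $f_j(y)=\sum_kU_{kj}y_k$.

An instrument is *valid* if its row of $W=(W_1,\dots,W_p)$ has exactly one nonzero entry. We never require an entry of $W$ to vanish. When $q=1$, we write $w=(w_1,\dots,w_p)$ for the coefficients. We also write $\mathbb N=\{0,1,\dots\}$, $e_j$ for the unit vectors, and $\mathbf 1$ for the vector of ones. Inequalities between vectors are coordinatewise.

For the identity link, nothing can be learned in this setting. Suppose $Y=U^\top Y+W^\top X+\varepsilon$, let $U'$ be any acyclic matrix, and put $A=(I-U'^\top)(I-U^\top)^{-1}$. Then $Y=U'^\top Y+AW^\top X+A\varepsilon$, so every graph fits.

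### 2.2 Identifiability

**Assumption 1.**

(A) (Continuity) $q=1$, and the support of $X$ has an accumulation point in $\mathbb R$.

(B) (Light tails) $\mathbb Ee^{c\|h\|}<\infty$ for every $c>0$.

(C) (Generic relevance) $w_1,\dots,w_p$ are linearly independent over $\mathbb Q$, and the coefficients of the Poisson nodes have a common sign.

Condition (A) allows a bounded instrument. Condition (B) covers all Gaussian and all bounded confounders, with arbitrary dependence. Rational independence fails only on a Lebesgue null set.

**Theorem 1 (One continuous instrument).** *Let $(f,w,G)$ satisfy Assumption 1. Let $(f',w',G')$ be any model (1) that satisfies (B) and gives the same law of $(Y,X)$. Then $f'=f$ and $w'=w$, so the two graphs coincide. If $G$ and $G'$ are both Gaussian or both compactly supported, then also $G'=G$.*

The proof expands $\mathbb P(Y=y\mid X=x)$ in the exponentials $e^{(m\cdot w)x}$, $m\in\mathbb N^p$. Their exponents are distinct, so a single variable $x$ separates the same terms that $p$ valid instruments would. The confounders contribute the same factor to the $m$th term for every $y$, and this factor cancels in ratios. Identification from the behavior of a mixture near a boundary goes back to Elbers and Ridder (1982), and Abbring and van den Berg (2003) used it for one treatment in a duration model. The new ingredient is the separation of all $p$ nodes by one instrument.

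*Remark.* To identify $(U,w)$ in the linear specification, the proof needs less than rational independence. It suffices that no $|w_j|+|w_k|$, $j\neq k$, equals a different nonnegative integer combination of $|w_1|,\dots,|w_p|$. This holds on an open dense set; see Appendix A.1.

The next result determines what happens without (A) or (B).

**Theorem 2 (Unrestricted confounders).** *Let all nodes be Bernoulli, let the mechanisms be linear, and leave $G$ unrestricted. Write $U_j$ for the $j$th column of $U$.*

*(a) Let $q\ge3$, let the support of $X$ have nonempty interior, and let every set of at most three columns of $W$ be linearly independent. Then every model with the same law has $(U'_j,W'_j)=c_j(U_j,W_j)$ with $c_j>0$. In particular, the graph is identified.*

*(b) Let $q=2$ and $p\ge3$, and let no two columns of $W$ be linearly dependent. Then there are two models with this $W$ and with $U\ne U'$ that give the same law of $Y$ given $X=x$ for every $x$. The same holds for $q=1$ and any $w$ with nonzero entries.*

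*(c) Let $X$ have finite support and $U_{kj}\ne0$. Suppose that $U_j^\top y+W_j^\top x$ never takes the same value at two points $(y,x)$ with different $y_k$. Suppose also that the conditional density of $h_j$ given $h_{-j}$ exceeds a positive constant on a fixed interval. Then every sufficiently small change of $U_{kj}$ alone can be offset exactly by a change of $G$.*

Part (c) allows bounded confounders and valid instruments. It shows that Proposition 1 of Wang et al. (2023) needs a further condition on $G$ or on the support of $X$.

Part (a) uses identification at infinity (Chamberlain, 1986). A recent study of sequential probit systems (arXiv:2612.27537) has a related directional condition, which needs four continuous regressors when the number of equations is arbitrary. The perturbation in (c) is of the kind used by Chamberlain (2010) and Bonhomme et al. (2023).

## 3 Method

Genotypes and treatment arms take few values, so Theorem 2(c) is a real obstacle for the logit link. This section shows that the log link avoids it. Here $X\in\{0,1\}$, and both values have positive probability.

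### 3.1 Thinning Models

We enlarge the Poisson model. Let $h$ be an arbitrary random element independent of $X$, and let

$$
\mathbb P(Y=y\mid X=x,h)=\prod_{j=1}^pQ_j\big(y_j\mid h,\ f_j(y)+w_jx\big).\tag{2}
$$

The unknown laws $Q_j(\cdot\mid h,t)$ on $\mathbb N$ are indexed by an interval containing all values of $f_j(y)+w_jx$. They are subject to one requirement: for $t'<t$, the law $Q_j(\cdot\mid h,t')$ arises from $Q_j(\cdot\mid h,t)$ by keeping each counted event independently with probability $e^{t'-t}$.

We call (2) a *thinning model*. It includes Poisson, negative binomial and zero-inflated equations with a log link. Without an instrument it identifies nothing, because $h=Y$ and $Q_j(\cdot\mid h,t)=\mathrm{Binomial}(h_j,e^t)$ explain any distribution by the empty graph.

Write $(y)_r=y(y-1)\cdots(y-r+1)$ and $(Y)_m=\prod_j(Y_j)_{m_j}$.

**Proposition 1 (Invariant moments).** *Under (2), for every $m\in\mathbb N^p$, the quantity*

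$$
\mathbb E\big[(Y)_m\,e^{-m\cdot\{f(Y)+wx\}}\mid X=x\big]\tag{3}
$$

*is the same for $x=0$ and $x=1$.*

### 3.2 Identifying Saturating Mechanisms in Closed Form

Say that $f$ *saturates* at an integer $M\ge1$ if $f(y)=f(y\wedge M)$, with the minimum taken coordinatewise. Examples are on–off regulation, top-coded counts and truncated linear effects. Bounded effects are also a standard device in Poisson graphical models (Yang et al., 2013). For saturating mechanisms we normalize $f(M\mathbf 1)=0$. We call $f$ *additive* if $f_j(y)=\sum_kf_{kj}(y_k)$.

If $m\ge M\mathbf 1$, the weight $(Y)_m$ vanishes unless $f(Y)=0$. Proposition 1 then isolates the direct effects of the instrument:

$$
e^{m\cdot w}=\frac{\mathbb E[(Y)_m\mid X=1]}{\mathbb E[(Y)_m\mid X=0]}.\tag{4}
$$

For $z\in\{0,\dots,M\}^p$, define

$$
b_x(m,z)=\mathbb E\big[(Y)_m1\{Y\wedge M=z\}\mid X=x\big],\qquad D(m,z)=e^{-m\cdot w}b_1(m,z)-b_0(m,z).
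$$

These vanish unless $z\ge m\wedge M$, so the equations given by (3) are triangular. For $z=m\wedge M\neq M\mathbf 1$ and $D(m,z)\ne0$, they read

$$
e^{-m\cdot f(z)}=\rho(m):=-\frac{1}{D(m,z)}\sum_{z'\ge z,\ z'\ne z}D(m,z')\,e^{-m\cdot f(z')}.\tag{5}
$$

**Algorithm 1 (Peeling count levels).** Replace each expectation by a within-group sample mean.

1. Compute $w$ from (4), using $m=M\mathbf 1$ and $m=M\mathbf 1+e_j$.
2. Visit the points $z\ne M\mathbf 1$ in decreasing order of $\sum_kz_k$. For additive mechanisms, visit only the $pM$ points with exactly one coordinate below $M$.
3. If $z_j=M$, set $f_j(z)=\log\{\rho(z)/\rho(z+e_j)\}$. Otherwise set $f_j(z)=f_j(z+(M-z_j)e_j)$.
4. Declare $k\to j$ if some change of $z_k$ changes $f_j$ by more than a threshold $\tau_n$.

### 3.3 Identifying Log-Linear Mechanisms via Peeling

Now let $f_j(y)=\sum_kU_{kj}g(y_k)$, where $g$ is known, $g(0)=0$ and $g\not\equiv0$. No saturation is assumed. Put

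$$
\Phi=(X,g(Y_1),\dots,g(Y_p)),\qquad \beta_j=(w_j,U_{1j},\dots,U_{pj}),
$$

with coordinates indexed by $0,\dots,p$. Suppose that every node has at most $d$ parents and that $\|\beta_j\|_\infty\le B$.

For $S\subseteq\{1,\dots,p\}$, let $\Theta(S)$ consist of the vectors $\beta$ that are supported on $\{0\}\cup S$, have at most $d$ nonzero entries in $S$, and satisfy $\|\beta\|_\infty\le B$. With $R=2d+2$, define $\psi_j(\beta)\in\mathbb R^R$ by

$$
\psi_{j,r}(\beta)=\mathbb E\big[(Y_j)_re^{-r\beta\cdot\Phi}\mid X=1\big]-\mathbb E\big[(Y_j)_re^{-r\beta\cdot\Phi}\mid X=0\big],\qquad r=1,\dots,R.
$$

Proposition 1 gives $\psi_j(\beta_j)=0$ when these moments are finite. Let $\widehat\psi_j$ be the sample version.

**Algorithm 2 (Peeling nodes).**

1. Start with $S=\emptyset$.
2. Minimize $\|\widehat\psi_j(\beta)\|$ jointly over $j\notin S$ and $\beta\in\Theta(S)$. Record the minimizer as $\widehat\beta_j$ and add $j$ to $S$.
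3. Repeat Step 2 until $S$ contains every node.
4. Declare $k\to j$ if $|\widehat U_{kj}|>\tau_n$.

This takes $p(p+1)/2$ nodewise fits. No fit reuses an earlier coefficient estimate, so errors do not accumulate with the depth of the graph.

### 3.4 Connections with Earlier Moment Methods

With $m=e_j$ and $w_j=0$, (3) is the multiplicative moment condition of Robins (1994) and Mullahy (1997). Bonhomme et al. (2025) use higher factorial moments in Poisson panels, where one latent effect recurs over time. Here each equation has its own confounder, and the order is unknown. Lewbel (2012) and Zou et al. (2026) assume heteroscedasticity to dispense with exclusion. In (2), the link itself determines how the instrument changes every factorial moment.

## 4 Theory

Consider $n$ independent observations with $p$ fixed. Let $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$.

**Assumption 2.** Model (2) holds, $f$ saturates at $M$, $\mathbb P(Y\ge(M+1)\mathbf 1)>0$, and $\mathbb E\prod_j(1+Y_j)^{M+1}<\infty$. In addition, one of the following holds:

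(i) $f$ is additive and every $w_j$ is nonzero;

(ii) the $w_j$ are all positive or all negative.

**Theorem 3 (Reconstruction via Algorithm 1).** *Under Assumption 2, Algorithm 1 applied to population moments is well defined and returns $(f,w)$. Every thinning model with the same law that saturates at $M$, and is additive in case (i), has the same $(f,w)$. If also $\mathbb E\prod_j(1+Y_j)^{2M+2}<\infty$, then $\sqrt n(\widehat f-f,\widehat w-w)$ is asymptotically normal, and the estimated graph is correct with probability tending to one.*

Theorem 3 has no exceptional set of confounder laws or mechanisms. Case (ii) allows interactions of every order.

For Algorithm 2, let the data follow the Poisson case of (1), with the mechanisms of Section 3.3. Put $\lambda_j=e^{h_j}$ and

$$
L_c(\lambda)=\max_x\mathbb E\Big[\exp\Big\{c\sum_k|g(Y_k)|\Big\}\,\Big|\,\lambda,X=x\Big],\qquad \lambda\in[0,\infty)^p.
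$$

**Assumption 3.** A reference law $G_0$ has a continuous positive density on $(-\infty,b)^p$, for some $b\le\infty$, and no mass elsewhere. For every $c>0$, $L_c$ is bounded on bounded sets and $\int(1+\|\lambda\|)^cL_c(\lambda)\,dG_0<\infty$.

This holds for every nondegenerate Gaussian $G_0$ when $|g(y)|\le C\log(1+y)$, because successive Poisson moment bounds give a polynomial bound on $L_c$. It also holds when $g(y)=y$, all $U_{kj}\le0$ and $b<\infty$, by domination with independent Poisson variables.

Let $\mathcal G$ be the set of laws $dG=(1+\varphi)\,dG_0$ with $\|\varphi\|_\infty<1$, topologized by the $L^\infty(G_0)$ norm of $\varphi$.

**Theorem 4 (Reconstruction via Algorithm 2).** *Let Assumption 3 hold and $p\ge2$.*

*(a) Suppose that $w_k\ne0$ for every root $k$. Then the following holds for all $G$ in an open dense subset of $\mathcal G$. The pair $(U,w)$ is identified among all thinning models of the form in Section 3.3. Algorithm 2 satisfies $\max_j\|\widehat\beta_j-\beta_j\|=O_P(n^{-1/2})$, and it recovers the graph with probability tending to one.*

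*(b) Suppose that $w_k=0$ for some root $k$. Then, for every $G\in\mathcal G$ and $j\ne k$, every value of $U_{kj}$ is compatible with the observed law in some thinning model. Even if the equations are known to be Poisson, the efficient information for $U_{kj}$ with $G$ unknown is zero.*

Thus the instrument must be an ancestor of every node, and which further nodes it affects directly is immaterial.

Finally, we return to the mixed model (1) with a continuous instrument, linear mechanisms and $h\sim N(\mu,\Sigma)$. This is the confounder model of Wang et al. (2023). Let $\mathcal T$ be a compact set of parameters $\vartheta=(U,w,\mu,\Sigma)$, with $U$ acyclic and $\Sigma$ positive definite, that contains the true value $\vartheta^0$. Let $I$ be a compact interval whose interior contains an accumulation point of the support of $X$. Let $\mathcal Y_1$ be the finite set of outcomes whose Poisson coordinates are at most one. Writing $P_\vartheta(y\mid x)$ for the conditional probabilities, define $\widehat\vartheta$ as a minimizer over $\mathcal T$ of

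$$
\Gamma_n(\vartheta)=\max_{y\in\mathcal Y_1}\sup_t\Big|\frac1n\sum_{i=1}^n\big[1\{Y^{(i)}=y\}-P_\vartheta(y\mid X^{(i)})\big]1\{X^{(i)}\in I,\ X^{(i)}\le t\}\Big|.
$$

**Theorem 5 (Mixed outcomes with Gaussian confounders).** *If the true model satisfies Assumption 1, then $\widehat\vartheta-\vartheta^0=O_P(n^{-1/2})$. Thresholding $\widehat U$ at $\tau_n$ recovers the graph with probability tending to one.*

## 5 Discussion

The number of instruments needed for causal discovery depends on the link. For the identity link with errors independent of the instruments, no number suffices without exclusion restrictions. For the logit link, one continuous instrument suffices with light-tailed confounders, and three are needed with arbitrary ones. For the log link, one binary instrument suffices.

These results have limits. They all keep the independence of the instrument and the confounders, and they require the instrument to enter the linear predictor additively. Theorems 1 and 2(a) use analytic continuation, and we claim no rate for them when $G$ is nonparametric. The rates in Section 4 are for fixed $p$, and their constants may be large. In particular, Algorithm 1 uses products over all nodes. The fits in Algorithm 2 are nonconvex, and Theorem 4(a) does not certify any particular $G$. High-dimensional guarantees and numerical performance are not studied here.

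## Appendix A Illustrative Examples

### A.1 Two Binary Variables

Let $w_1,w_2>0$ have an irrational ratio, and put $\alpha=\mathbb Ee^{h_1+h_2}$. Expand the probabilities of the outcomes $(0,0)$, $(1,0)$ and $(0,1)$ as $x\to-\infty$. By (6) below, their coefficients of $e^{(w_1+w_2)x}$ are

$$
\alpha,\qquad-\alpha e^{U_{12}},\qquad-\alpha e^{U_{21}}.
$$

Two ratios give the direction and the size of the effect. For general $p$, the outcomes $0$ and $e_k$ and the exponent $w_j+w_k$ give $U_{kj}$ in the same way.

### A.2 Two Counts

Let $M=1$, and let the event $Y_1>0$ multiply the rate of $Y_2$ by $e^u$. Once $w$ is found from (4), put $\Delta(Z)=e^{-w_2}\mathbb E[Z\mid X=1]-\mathbb E[Z\mid X=0]$. Then (5) gives

$$
e^u=-\frac{\Delta(Y_21\{Y_1>0\})}{\Delta(Y_21\{Y_1=0\})}.
$$

The same formula with the indices exchanged returns $1$, which shows that there is no reverse edge.

## Appendix B Technical Proofs

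### B.1 Proof of Theorem 1

Let $P(y\mid x)$ be the integral of (1) against $G$, defined for every real $x$. With $u=e^\eta$, write

$$
K_j(y\mid\eta)=\nu_j(y)\,u^y\,\zeta_j(u),
$$

where $\nu_j(y)>0$ and $\zeta_j(u)$ is $(1+u)^{-N_j}$ or $e^{-u}$.

**Step 1: continuation.** If $|\operatorname{Im}\eta|\le\pi/4$, then $\operatorname{Re}u\ge|u|/\sqrt2$. Hence $K_j(y\mid\cdot)$ is bounded and analytic on this strip. For every $G$, the function $P(y\mid\cdot)$ is therefore analytic on a strip around the real axis. By continuity the two models agree on the support of $X$, and by (A) they agree on $\mathbb R$.

**Step 2: signs.** Replacing $X$ by $-X$ if necessary, assume that $w_j>0$ at the Poisson nodes. At each binomial node with $w_j<0$, replace $Y_j$ by $N_j-Y_j$ in both models. This reverses the sign of its linear predictor. Then restore $f(0)=f'(0)=0$ by moving constants into the confounders. It suffices to prove the theorem after this relabeling, so assume that all $w_j>0$.

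Now $P(0\mid x)\to1$ as $x\to-\infty$. In the primed model, $P(0\mid x)\le\mathbb EK_j(0\mid w'_jx+h'_j)$. This forces $w'_j>0$ for every $j$.

**Step 3: expansion.** Let $c_l$, $l\in\mathbb N^p$, be the Taylor coefficients at zero of $\prod_j\zeta_j(u_j)$. None is zero. Every partial derivative of this product is bounded on $[0,\infty)^p$, so Taylor's remainder bound holds on the whole orthant.

Put $\alpha_m=\mathbb Ee^{m\cdot h}$, $\nu(y)=\prod_j\nu_j(y_j)$ and $|m|=\sum_jm_j$. Substitute $u_j=e^{f_j(y)+w_jx+h_j}$ and use (B). For every $L>|y|$, as $x\to-\infty$,

$$
P(y\mid x)=\nu(y)\sum_{m\ge y,\ |m|<L}c_{m-y}\,\alpha_m\,e^{m\cdot f(y)}\,e^{(m\cdot w)x}+O\big(e^{Lx\min_jw_j}\big).\tag{6}
$$

The same expansion holds in the primed model.

**Step 4: comparison.** For $y=e_j$, the leading exponent in (6) is $w_j$. Hence $w'=w$. By (C) the numbers $m\cdot w$ are distinct, and only finitely many lie below any bound. Comparing terms in increasing order of exponent gives

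$$
\alpha_me^{m\cdot f(y)}=\alpha'_me^{m\cdot f'(y)}\qquad\text{for all }m\ge y.
$$

Taking $y=0$ gives $\alpha_m=\alpha'_m>0$ for all $m$. Taking $m=y$ and $m=y+e_j$ then gives $f_j(y)=f'_j(y)$. Here $m$ ranges over $\mathbb N^p$ and need not be a possible outcome.

Finally, the $\alpha_m$ are the moments of $(e^{h_1},\dots,e^{h_p})$, so they determine a compactly supported law. For a Gaussian law, $\log\alpha_m=m\cdot\mu+m^\top\Sigma m/2$ determines $(\mu,\Sigma)$. ∎

### B.2 Proof of Theorem 2

Let $\varepsilon_1,\dots,\varepsilon_p$ be independent standard logistic variables, independent of $h$. Given $X=x$, we may write $Y_l=1\{U_l^\top Y+W_l^\top x+h_l\ge\varepsilon_l\}$.

**Part (a).** As in Step 1 above, the two models agree for all $x\in\mathbb R^q$. As $s\to\infty$, $\mathbb P(Y_j=1\mid X=sv)$ tends to one if and only if $W_j^\top v>0$. Hence $W'_j=c_jW_j$ with $c_j>0$.

Fix $k\ne j$. By the assumption on the columns, some $v_0$ is orthogonal to $W_j$ and $W_k$ but to no other column. Choose $v_1$ with $W_j^\top v_1=0$ and $W_k^\top v_1=1$. Put $v_\pm=v_0\pm\delta v_1$, with $\delta>0$ small.

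Along $x+sv_\pm$, each $Y_l$ with $l\ne j$ eventually equals $y_l^\pm=1\{W_l^\top v_\pm>0\}$, almost surely and in both models. The patterns $y^+$ and $y^-$ differ only in coordinate $k$. Let $F(t)=\mathbb E\sigma(t+h_j)$ and $\widetilde F(t)=\mathbb E\sigma(t+h'_j)$. The limits of $\mathbb P(Y_j=1\mid X=x+sv_\pm)$ give

$$
F(t+U_j^\top y^\pm)=\widetilde F(c_jt+U_j'^\top y^\pm)\qquad\text{for all }t\in\mathbb R.
$$

Since $\widetilde F$ is strictly increasing, $(U'_j-c_jU_j)^\top y^+=(U'_j-c_jU_j)^\top y^-$. That is, $U'_{kj}=c_jU_{kj}$.

**Part (b).** It suffices to treat $q=2$ and $p=3$. Further nodes can be isolated, with independent confounders. The case $q=1$ follows by adding a generic second row to $W$ and setting $x_2=0$.

Put $t=(W_1^\top x,W_2^\top x)$, so that $W_3^\top x=a\cdot t$ with $a_1a_2\ne0$. Replacing $Y_k$ by $1-Y_k$ if necessary, assume that $a_1,a_2>0$. Let nodes 1 and 2 be roots. For $(y_1,y_2)=(0,0),(1,0),(0,1),(1,1)$, let $f_3$ take the values $0,1,2,3$, and let $f'_3$ take the values $-\delta,1,2,3+\delta$. After the intercept $-\delta$ is absorbed, these are linear mechanisms with coefficients $(1,2)$ and $(1+\delta,2+\delta)$.

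Write $h=(z,\ a\cdot z+\xi)$ with $z\in\mathbb R^2$ and $\xi\in[0,1]$. Let $G$ have density $\gamma(z)$ in $(z,\xi)$. We seek $G'=G+\varrho$, where the signed measure $\varrho$ has density $(\gamma*\phi_\xi)(z)$. A hat denotes the transform $\int e^{i\omega\cdot z}(\cdot)\,dz$.

*Step 1: seven linear conditions.* The three bivariate marginals of $\varrho$, in the coordinates $(h_1,h_2,h_3)$, vanish if

$$
\int_0^1e^{i\beta\xi}\,\widehat\phi_\xi(\omega)\,d\xi=0\qquad\text{for }\beta\in\{0,\ \omega_1/a_1,\ \omega_2/a_2\}\tag{7}
$$

on the support of $\widehat\gamma$. By Newton's interpolation formula, it suffices to impose (7) with the three exponentials replaced by their successive divided differences in $\beta$. These are smooth in $\omega$ and equal $1$, $i\xi$ and $-\xi^2/2$ at $\omega=0$.

Put $k(s,\xi)=\sigma(s_1)\sigma(s_2)\sigma(-a\cdot s-\xi)$, which decays exponentially in $s\in\mathbb R^2$. Put $\widetilde k(\omega,\xi)=\int e^{-i\omega\cdot s}k(s,\xi)\,ds$. Under (7), every function of only two coordinates of $h$ integrates to zero against $\varrho$. So $\varrho$ contributes $\pm\int k(t+z,\xi+c)\,d\varrho$ to the probability of an outcome at which $f'_3=c$.

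The law of $(Y_1,Y_2)$ is unchanged, so it remains to match one probability for each value of $(y_1,y_2)$. For $(0,0)$ and $(1,1)$, use the outcomes $(0,0,1)$ and $(1,1,0)$. Their probabilities given $h$ are $k(-t-z,-\xi-c)$ and $k(t+z,\xi+c)$, both integrable in $t$. For the other two values, $f_3=f'_3$, so the terms involving $G$ cancel.

Take Fourier transforms in $t$ and remove the common factor $\widehat\gamma(\omega)$. The matching conditions become

$$
\int_0^1\widetilde k(\omega,\xi+c)\,\widehat\phi_\xi(\omega)\,d\xi=r_c(\omega),\qquad c\in\{-\delta,1,2,3+\delta\}.\tag{8}
$$

Here $r_1=r_2=0$. The other two functions do not depend on $\gamma$, and they and their derivatives are $O(\delta)$ on bounded sets.

*Step 2: solvability.* Let $T=a_1\varepsilon_1+a_2\varepsilon_2+\varepsilon_3$. Computing the area of the triangle $\{s:s_1\ge\varepsilon_1,\ s_2\ge\varepsilon_2,\ a\cdot s\le-\xi-\varepsilon_3\}$ gives

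$$
\widetilde k(0,\xi)=\frac{\mathbb E(-\xi-T)_+^2}{2a_1a_2}.
$$

Its third derivative is a nonzero multiple of the density of $-T$, which is analytic. Distinct translates of a density are linearly independent on $\mathbb R$, by Fourier transformation, and hence on $[0,1]$, by analyticity. So the seven kernels in (7) and (8) are linearly independent in $L^2[0,1]$ at $(\omega,\delta)=(0,0)$.

Their Gram matrix is thus uniformly invertible for $\|\omega\|\le2r$ and small $\delta$, for some $r>0$. Take the minimum-norm solution, and multiply it by a smooth cutoff that equals one for $\|\omega\|\le r$ and vanishes for $\|\omega\|\ge2r$. Fourier inversion gives

$$
|\phi_\xi(z)|\le C\delta(1+\|z\|)^{-7},
$$

uniformly in $\xi$.

*Step 3: positivity.* Let $\gamma$ be the product of two copies of a Fejér density convolved with a Cauchy density, scaled so that $\widehat\gamma$ vanishes for $\|\omega\|>r$. Then $\gamma(z)\asymp(1+z_1^2)^{-1}(1+z_2^2)^{-1}$, so $\gamma(z-z')\le C\gamma(z)(1+\|z'\|)^4$. It follows that $|\gamma*\phi_\xi|\le C'\delta\gamma$.

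The marginal and matching conditions are real linear equations in $\varrho$, so the real part of $\varrho$ also satisfies them. For small $\delta>0$, $G+\operatorname{Re}\varrho$ is the required probability law.

**Part (c).** Let $a_1,\dots,a_L$ be the distinct values of $U_j^\top y+W_j^\top x$. Each of them determines $y_k$. Adding $\delta$ to $U_{kj}$ therefore replaces $a_l$ by a single value $a'_l\in\{a_l,a_l+\delta\}$.

The functions $1,\sigma(a_1+\cdot),\dots,\sigma(a_L+\cdot)$ are linearly independent on any interval, because as rational functions of $e^{h_j}$ they have different poles. For small $\delta$, there are thus uniformly bounded functions $\phi_l$, supported on the interval in the statement, such that

$$
\int\phi_l(t)\,dt=0,\qquad\int\phi_l(t)\,\sigma(a'_i+t)\,dt=1\{i=l\}.
$$

Keep the law of $h_{-j}$, and add to the conditional density of $h_j$ the function

$$
\sum_l\phi_l(h_j)\,\mathbb E\big[\sigma(a_l+h_j)-\sigma(a'_l+h_j)\mid h_{-j}\big].
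$$

This is uniformly $O(\delta)$, so the result is a density for small $\delta$. The conditional expectation of the $j$th factor of (1) given $h_{-j}$ is then the same in both models. No other factor involves $h_j$, so the observed laws agree. ∎

### B.3 Proof of Proposition 1

Thinning with probability $\pi$ multiplies the $r$th factorial moment by $\pi^r$. Hence $\sum_y(y)_rQ_j(y\mid h,t)=a_{jr}(h)e^{rt}$ for some $a_{jr}(h)\in[0,\infty]$. Given $(h,X)$, sum out the coordinates in reverse causal order, using Tonelli's theorem. This shows that (3) equals $\mathbb E\prod_ja_{jm_j}(h)$, which does not depend on $x$. ∎

### B.4 Proof of Theorem 3

Algorithm 1 uses only $m\le(M+1)\mathbf 1$, so all its moments are finite. By Assumption 2 and Proposition 1, both moments in (4) are positive. It remains to show that the denominators in (5) do not vanish.

Let $t_j$ be the largest value of $f_j(y)+w_jx$, and put $\pi_j(z,x)=e^{f_j(z)+w_jx-t_j}\in(0,1]$. Given $h$, draw $V_j\sim Q_j(\cdot\mid h,t_j)$, independently of each other and of $X$. The thinning property gives

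$$
\mathbb P(Y=y\mid X=x)=\mathbb E\prod_j\mathrm{Bin}\big(y_j;\ V_j,\ \pi_j(y\wedge M,x)\big),
$$

where $\mathrm{Bin}$ is the binomial probability function. In particular, $\mathbb P(V\ge(M+1)\mathbf 1)>0$.

Let $z=m\wedge M$, and suppose that $A=\{k:z_k<M\}$ is nonempty. On the event $\{Y\wedge M=z\}$ all the probabilities $\pi_j$ are constant. The sum defining $b_x(m,z)$ fixes $y_k=m_k$ for $k\in A$ and runs over all $y_l\ge m_l$ for $l\notin A$. Therefore

$$
b_x(m,z)=\mathbb E\Big[(V)_m\prod_j\pi_j(z,x)^{m_j}\prod_{k\in A}\{1-\pi_k(z,x)\}^{V_k-m_k}\Big].
$$

Writing $\pi_k=\pi_k(z,0)$, we obtain

$$
D(m,z)=\prod_j\pi_j^{m_j}\ \mathbb E\Big[(V)_m\Big\{\prod_{k\in A}(1-e^{w_k}\pi_k)^{V_k-m_k}-\prod_{k\in A}(1-\pi_k)^{V_k-m_k}\Big\}\Big].
$$

The $w_k$ with $k\in A$ are nonzero and have a common sign. In case (i), this is because $A$ is a singleton. So the expression in braces has one sign on $\{V\ge m\}$, and it is nonzero on $\{V\ge(M+1)\mathbf 1\}$. Hence $D(m,z)\ne0$.

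Induction over the visited points, together with the fact that $f_j$ does not depend on $z_j$, shows that the algorithm returns $f$ at those points. In case (i), they determine $f$ everywhere by additivity.

A competing model also satisfies (4), so it has the same $w$ and the same $D$. It then satisfies the same recursion (5), so it has the same $f$.

The estimator is a function of finitely many sample means and is smooth near their population values. The central limit theorem and the delta method give asymptotic normality. Graph recovery follows from the choice of $\tau_n$. ∎

### B.5 Proof of Theorem 4

Let $F_\tau(s)=(e^{\tau s}-1)/\tau$, with $F_0(s)=s$. For $v\in\mathbb R^{p+1}$, define

$$
\chi_{v,\tau}(\lambda)=\mathbb E[F_\tau(v\cdot\Phi)\mid\lambda,X=1]-\mathbb E[F_\tau(v\cdot\Phi)\mid\lambda,X=0].
$$

Assumption 3 gives uniform integrability, so this is continuous in $\lambda\in[0,\infty)^p$.

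**Lemma 1.** *If $w_k\ne0$ for every root and $v\ne0$, then $\chi_{v,\tau}$ is not identically zero on $(0,e^b)^p$.*

*Proof.* We use an elementary fact. Let $F:\mathbb N\to\mathbb R$ be nonconstant, let $H(\mu)=\mathbb EF(\mathrm{Poisson}(\mu))$ converge absolutely, and let $0<c\ne1$. Then $H(c\mu)\ne H(\mu)$ for some arbitrarily small $\mu>0$. Otherwise, iteration would give $H(\mu)=H(0)$ for all small $\mu$, and the power series of $e^\mu H(\mu)$ would force $F$ to be constant.

By continuity, it suffices to find $\lambda\in[0,e^b)^p$ with $\chi_{v,\tau}(\lambda)\ne0$. If $v_0\ne0$, take $\lambda=0$.

Otherwise, add $X$ to the graph, with an edge to each $l$ such that $w_l\ne0$. Every node is then a descendant of $X$. Among the directed paths from $X$ to $\{k:v_k\ne0\}$, take a shortest one,

$$
X\to k_1\to\cdots\to k_L.
$$

Set $\lambda_l=0$ off this path, so that $Y_l=0$ there. By minimality and acyclicity, there are no other edges among the vertices of the path, and $v\cdot\Phi=v_{k_L}g(Y_{k_L})$. So the path is a Markov chain.

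Put $F^{(L)}(y)=F_\tau(v_{k_L}g(y))$, which is nonconstant. Recursively define

$$
H_i(\mu)=\mathbb EF^{(i)}(\mathrm{Poisson}(\mu)),\qquad F^{(i-1)}(y)=H_i\big(\lambda_{k_i}e^{U_{k_{i-1}k_i}g(y)}\big).
$$

These series converge absolutely by Assumption 3. If $F^{(i)}$ is nonconstant, the elementary fact provides a small $\lambda_{k_i}$ for which $F^{(i-1)}$ is nonconstant. At the last step it provides $\lambda_{k_1}$ with

$$
\chi_{v,\tau}(\lambda)=H_1(e^{w_{k_1}}\lambda_{k_1})-H_1(\lambda_{k_1})\ne0.\qquad∎
$$

**Part (a).** Let $\mathrm{nd}(j)$ be the set of nodes other than $j$ and its descendants.

*Step 1: generic separation.* We show that, for $G$ in an open dense subset of $\mathcal G$, there is $\kappa>0$ such that

$$
\|\psi_j(\beta)\|\ge\kappa\|\beta-\beta_j\|\qquad\text{for all }j\text{ and all }\beta\in\Theta(\mathrm{nd}(j)).\tag{9}
$$

The argument is a transversality count of the kind in Sauer et al. (1991).

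Fix $j$ and $J\subseteq\mathrm{nd}(j)$ with $|J|\le2d$. Let $\mathbb S$ be the unit sphere of vectors supported on $\{0\}\cup J$, and let $\mathcal K=\mathbb S\times[0,2B\sqrt{2d+1}]$. Every difference $\beta_j-\beta$ in (9) equals $tv$ for some such $J$ and some $(v,t)\in\mathcal K$. Conditioning on $(Y_{\mathrm{nd}(j)},X,h)$ gives

$$
\psi_{j,r}(\beta_j-tv)=rt\,T_r(v,t;\varphi),\qquad T_r(v,t;\varphi)=\int\lambda_j^r\,\chi_{v,rt}\,(1+\varphi)\,dG_0.
$$

By Assumption 3, $T=(T_1,\dots,T_R)$ is smooth in $(v,t)$, and it is continuous and affine in $\varphi$. Since $\mathcal K$ is compact, the set of $\varphi$ for which $T$ has no zero on $\mathcal K$ is open. There are finitely many pairs $(j,J)$, so it suffices to show that this set is dense.

Each $\chi_{v,rt}$ is free of $\lambda_j$, and it is nonzero by Lemma 1. Comparing powers of $\lambda_j$ shows that

$$
1,\quad\lambda_j\chi_{v,t},\quad\dots,\quad\lambda_j^R\chi_{v,Rt}
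$$

are linearly independent in $L^1(G_0)$. Hence the linear part of $\varphi\mapsto T(v,t;\varphi)$ maps the bounded mean-zero functions onto $\mathbb R^R$. By compactness, finitely many such functions $\varphi_1,\dots,\varphi_L$ achieve this for all $(v,t)$ in a neighborhood of $\mathcal K$ in $\mathbb S\times\mathbb R$.

On that neighborhood, the map $(v,t,a)\mapsto T(v,t;\varphi+\sum_ia_i\varphi_i)$ is a submersion. Its zero set is a manifold of dimension at most $2d+1+L-R=L-1$. The projection of this set onto $a\in\mathbb R^L$ is Lebesgue null, so there are arbitrarily small $a$ that leave no zero on $\mathcal K$. This proves (9).

*Step 2: identification.* Call $S$ *ancestral* if it contains the true parents of its members. If $S$ is ancestral and $j\notin S$, then $S\subseteq\mathrm{nd}(j)$.

By Proposition 1, a competing thinning model has $\psi_j(\beta'_j)=0$ for all $j$. Follow its causal order. Suppose that the predecessors $S$ of $j$ form an ancestral set. Then $\beta'_j\in\Theta(\mathrm{nd}(j))$, so (9) gives $\beta'_j=\beta_j$, and $S\cup\{j\}$ is ancestral. Induction identifies every $\beta_j$.

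*Step 3: estimation.* On bounded sets, $(Y_j)_re^{-r\beta\cdot\Phi}$ is Lipschitz in $\beta$, with constant at most $C(1+Y_j)^R\exp\{c\sum_k|g(Y_k)|\}$. This is square integrable by Assumption 3 and the Cauchy–Schwarz inequality. Such a Lipschitz parametric class is Donsker (van der Vaart, 1998, Example 19.7), so

$$
\epsilon_n:=\max_j\sup_{\beta\in\Theta(\mathrm{nd}(j))}\|\widehat\psi_j(\beta)-\psi_j(\beta)\|=O_P(n^{-1/2}).
$$

Suppose that the current set $S$ is ancestral. Some node outside $S$ has all its parents in $S$, so the minimum in Step 2 of the algorithm is at most $\epsilon_n$. By (9), the selected node satisfies

$$
\|\widehat\beta_j-\beta_j\|\le2\epsilon_n/\kappa.
$$

If this bound is below the smallest nonzero $|U_{kl}|$, then $\mathrm{pa}(j)\subseteq S$, and $S\cup\{j\}$ is ancestral. Induction gives the rate, and thresholding gives the graph.

**Part (b).** Since $k$ is a root and $w_k=0$, the pair $h'=(h,Y_k)$ is independent of $X$. Use it as the confounder. For any real $u$, set

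$$
Q'_k(\cdot\mid h',t)=\mathrm{Binomial}(Y_k,e^t),\qquad Q'_j(\cdot\mid h',t)=\mathrm{Poisson}\big(e^{t+h_j+(U_{kj}-u)g(Y_k)}\big),
$$

and keep the other equations. With $U'_{kj}=u$, this is an acyclic thinning model with the same observed law.

Now consider the Poisson model, and let $\Lambda_j=e^{\beta_j\cdot\Phi+h_j}$. The score for $U_{kj}$ is $\mathbb E[g(Y_k)(Y_j-\Lambda_j)\mid Y,X]$. The scores for $G$ are $\mathbb E[\phi(h)\mid Y,X]$, with $\phi$ bounded and of mean zero. We show that every mean-zero $Z\in L^2(Y,X)$ orthogonal to the latter is orthogonal to the former.

For such a $Z$, almost everywhere on $(-\infty,b)^p$,

$$
0=\mathbb E[Z\mid h]=e^{-\lambda_k}\sum_y\frac{\lambda_k^y}{y!}\,\mathbb E[Z\mid h,Y_k=y].
$$

The last conditional expectation is free of $h_k$, because $k$ is a root and $w_k=0$. Uniqueness of power series gives $\mathbb E[Z1\{Y_k=y\}\mid h]=0$ almost everywhere, for each $y$.

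The distributional derivative of this function in $h_j$ is $\mathbb E[Z1\{Y_k=y\}(Y_j-\Lambda_j)\mid h]$. Termwise integration by parts is justified because $\mathbb E|Z(Y_j-\Lambda_j)|<\infty$ and the density of $G$ is bounded below on compact subsets of $(-\infty,b)^p$. So this derivative also vanishes. Multiplying by $g(y)$, summing over $y$ and integrating gives

$$
\mathbb E[Z\,g(Y_k)(Y_j-\Lambda_j)]=0.
$$

The score for $U_{kj}$ thus lies in the closed span of the scores for $G$. ∎

### B.6 Proof of Theorem 5

Let $\Gamma$ be the population version of $\Gamma_n$. It is a seminorm of $P_\vartheta-P_{\vartheta^0}$. The function $P_\vartheta(y\mid x)$ is smooth in $(\vartheta,x)$, so the summands of $\Gamma_n$ are products of a bounded Lipschitz parametric class and indicators of intervals. This class is Donsker, and $\sup_{\mathcal T}|\Gamma_n-\Gamma|=O_P(n^{-1/2})$. It therefore suffices to prove that $\Gamma(\vartheta)\ge\kappa\|\vartheta-\vartheta^0\|$ on $\mathcal T$ for some $\kappa>0$.

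Apply the relabeling of B.1, which is an invertible linear change of parameters. For linear mechanisms, that proof needs only the outcomes $0,e_1,\dots,e_p$, and these lie in $\mathcal Y_1$. So $\Gamma$ vanishes only at $\vartheta^0$. By compactness, it remains to show that the derivative of $P_\vartheta$ at $\vartheta^0$ has positive seminorm in every nonzero direction $(\dot U,\dot w,\dot\mu,\dot\Sigma)$.

Let $\Psi_y(\eta)=\prod_jK_j(y_j\mid\eta_j)$. The derivative is

$$
\dot P(y\mid x)=\mathbb E\Big[\Big\{(\dot U^\top y+\dot wx+\dot\mu)\cdot\nabla\Psi_y+\tfrac12\operatorname{tr}(\dot\Sigma\,\nabla^2\Psi_y)\Big\}(U^\top y+wx+h)\Big].
$$

It is analytic in $x$. If its seminorm is zero, it therefore vanishes for all real $x$ and all $y\in\mathcal Y_1$.

The operator $\partial/\partial\eta_j=u_j\,\partial/\partial u_j$ multiplies $u^m$ by $m_j$ and preserves the order of the Taylor remainder. So $\dot P$ has the expansion (6), with an extra factor $|x|$ in the remainder and with the $m$th term multiplied by

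$$
m\cdot(\dot U^\top y+\dot wx+\dot\mu)+\tfrac12m^\top\dot\Sigma m.
$$

The exponents are distinct, so this multiplier vanishes identically in $x$ for every $m\ge y$. Taking $y=0$ gives $\dot w=0$, $\dot\mu=0$ and $\dot\Sigma=0$. Taking $y=e_k$, with $m=e_k$ and $m=e_k+e_j$, gives $\dot U_{kj}=0$. ∎
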